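# A Nearly Tight Lower Bound for All Augmenting Path and Preflow-Push Methods under Adversarial Changes of Slack Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the max-flow problem with $N$ nodes and $A\ge N$ arcs when an adversary may change slack flow bounds between iterations, leaving the flow and the reduced graph unchanged. The shortest augmenting path method and Bertsekas's auction algorithm still terminate after $O(NA)$ augmentations and $O(N^2A)$ arc flow changes. We prove that, in this model, no rule for choosing augmenting paths improves either bound by more than a constant factor if $A\ge N^{1+\epsilon}$ for a fixed $\epsilon>0$, or by more than a factor $O(\log N)$ in general. The rule may be randomized and may know all current capacities. The lower bound on the number of iterations holds for every method that moves flow along one path or cycle at a time and keeps the surpluses nonnegative, including preflow-push methods. For deterministic Ford–Fulkerson methods that do not read the capacities, it is enough to raise $O(N)$ slack capacities and leave all others fixed.

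**Key Words.** Network optimization, max-flow problems, augmenting paths, auction algorithms, lower bounds.

## 1. Introduction

In this paper, we ask how much a max-flow method can gain from the freedom to use nonshortest paths. We work with a directed graph on the nodes $1,\ldots,N$, in which node $N$ is the sink. There are at most $A$ arcs, where $N\le A\le N^2$. The flow of arc $(i,j)$ must satisfy

$$b_{ij}\le x_{ij}\le c_{ij}.$$

The bounds may be infinite, and initially $b_{ij}\le0\le c_{ij}$ and $x_{ij}=0$. Two opposite arcs are merged into one that carries their net flow, so at most one arc joins any two nodes.

Each node $i$ has a finite supply $s_i\ge0$, with $s_N=0$, and a surplus

$$g_i=s_i+\sum_j x_{ji}-\sum_j x_{ij}.$$

We want to maximize $g_N$ while keeping all surpluses nonnegative. The usual max-flow problem takes this form once the arcs leaving the source are saturated. Conversely, a single supply node can be fed from a source through one arc.

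An arc $(i,j)$ has the residual capacities

$$r(i,j)=c_{ij}-x_{ij},\qquad r(j,i)=x_{ij}-b_{ij}.$$

The ordered pairs with positive residual capacity form the reduced graph. An augmenting path is a simple path of the reduced graph that leads to the sink from another node with positive surplus. An augmentation sends as much flow as possible along such a path.

The Ford–Fulkerson method (Ref. 1) performs augmentations until none is possible. With shortest paths, it needs $O(NA)$ augmentations (Refs. 2, 3). Bertsekas (Ref. 4) obtained the same bound with nonshortest paths guided by auction prices. He concluded that good performance depends on the information passed between successive path constructions, and not on shortness. It is natural to ask whether better information can give a better bound.

The analyses just mentioned use only two facts about an augmentation:

(F1) It can add to the reduced graph only reversals of arcs of its path, and it can remove only arcs of its path.

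(F2) It removes at least one arc, or else it exhausts the surplus of its start node.

They therefore remain valid if, between iterations, an adversary replaces positive residual capacities by other positive values. We call such an intervention a perturbation.

Our main result is that at most $K$ perturbations can force every method that moves flow along one path or cycle at a time, keeping the surpluses nonnegative, to perform

$$\Omega\big(A\min\{K+1,\;N/\lambda\}\big)\ \text{ iterations},\qquad \lambda=\frac{\log(2N)}{\log(2A/N)}. \tag{1}$$

We have $1\le\lambda\le\log_2(2N)$, and $\lambda\le1/\epsilon$ when $A\ge N^{1+\epsilon}$. We also show that $O(A\min\{K+1,N\})$ iterations suffice. In particular, no choice of paths, whatever information it keeps, has an analysis based on (F1) and (F2) alone that improves on $O(NA)$ by more than a factor $O(\lambda)$.

The bound (1) covers preflow-push methods (Ref. 5). It charges one unit for a path of any length, so it also applies when flow is moved by means of dynamic trees (Ref. 6).

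The classical lower bounds of this order concern particular algorithms. Zadeh (Ref. 7) showed that shortest paths may require $\Omega(N^3)$ augmentations, and Refs. 8 and 9 give bad examples for blocking flow and preflow-push algorithms. Those examples have fixed capacities. Ours uses perturbations, but it applies to all rules at once.

Lower bounds are also known for problems with arc insertions. See Ref. 10 for an elementary bound on the number of changes in a matching, and Ref. 11 for conditional time bounds. Insertions alter the reduced graph and invalidate the prices, whereas perturbations do neither.

We do not prove an $\Omega(NA)$ bound for fixed capacities. For our class of methods, such a bound would be false, since a method that knows the data can compute an optimal flow and decompose it into $O(A)$ paths. Nor do we bound the running time of arbitrary algorithms. For integer data of moderate size, several algorithms beat $O(NA)$ time by exploiting the numerical values (Refs. 12–14).

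From Zadeh's example we borrow the idea of sending flow back and forth through a large bipartite graph. In that example, separate access paths cause the reversals, and a suitable rule can use these paths early and avoid the repeated work. Our access paths are not present in advance. The adversary builds them during the run, through arcs of the bipartite graph that the method has not yet saturated. Two expander graphs ensure that each reversal uses up only $O(\lambda)$ nodes.

The remaining sections are arranged as follows. Section 2 defines the model and gives the upper bounds. Section 3 constructs the network, and Section 4 describes the adversary and proves (1). Section 5 weakens the adversary for methods that do not read the capacities. The appendix proves the required property of expanders.

## 2. Flow Methods under Perturbation

A *move* sends a positive amount of flow along a simple path or simple cycle of the reduced graph. It must respect the flow bounds and keep all surpluses nonnegative. A move along $l$ arcs makes $l$ *arc flow changes*. Augmentations and pushes are moves, and a greedy augmentation in the sense of Ref. 4 is a sequence of single-arc moves.

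A *method* is any rule that selects moves until there is no augmenting path. Unless we say otherwise, it may use the current bounds, the entire history, random choices, and unlimited computation. We call it an *augmenting path method* if all its moves are along augmenting paths. The amounts moved need not be maximal.

A *perturbation* takes place between two moves. It replaces some positive residual capacities by other positive, possibly infinite, values, by changing the corresponding bounds. It leaves the flow, the surpluses, and the reduced graph unchanged. The adversary sees past moves, but not future ones.

**Proposition 2.1.**

(a) Under any number of perturbations, the shortest augmenting path method makes $O(NA)$ moves and $O(N^2A)$ arc flow changes.

(b) There is an augmenting path method that makes at most $2(K+1)A$ moves when there are at most $K$ perturbations.

**Proof.**

(a) Let $p(i)$ be the distance from $i$ to the sink in the reduced graph. Perturbations do not affect $p$. By (F1), an augmentation along a shortest path adds only pairs $(j,i)$ with $p(j)<p(i)$, so no distance ever decreases.

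A pair $(i,j)$ is removed only when $p(i)=p(j)+1$, and it is restored only when $p(j)=p(i)+1$. Hence $p(i)$ increases between consecutive removals, and each pair is removed at most $N$ times. Only the sink gains surplus, so at most $N$ augmentations exhaust their start node. The bounds follow from (F2).

(b) Compute a maximum flow from the current surpluses to the sink, subject to the current residual capacities. Cancel its cycles and decompose it into at most $A+N\le2A$ paths. Carry out the corresponding moves one at a time, and start afresh after each perturbation. □

The auction algorithm also satisfies the bounds of part (a). Its path construction consults only the eligible arcs, the signs of the surpluses, and its own prices and candidate sets. Its analysis (Ref. 4, Proposition 3.1) uses nothing about an augmentation beyond (F1), (F2), and the fact that the flow is delivered to the sink.

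## 3. Network Construction

From now on, $N$ is larger than a suitable absolute constant. We make no attempt to optimize constants. Let $q\ge17$ be the least integer with $8^q\ge A/N$, and let $n$ be the largest perfect square not exceeding $N/8^{18}$. Put

$$D=8^q,\qquad d=\min\{D,n\},\qquad E=nd.$$

Since $A/N\le D\le8^{17}A/N$ and $A\le N^2$, we have

$$n=\Theta(N),\qquad nD\le A/8,\qquad E=\Theta(A). \tag{2}$$

We assume that $E\ge16$.

We need a graph that retains a large part of small diameter when some of its nodes are deleted. The following proposition is proved in the appendix.

**Proposition 3.1.** There exist an undirected graph $H$ on a set $V$ of $n$ nodes with degrees at most $D$, an integer $L=O(\lambda)$, and a set $C(R)\subset V\setminus R$ for every $R\subset V$ with $|R|\le n/128$, such that:

(a) $C(\emptyset)=V$, and $C(R')\subset C(R)$ whenever $R\subset R'$.

(b) At most $n/64$ nodes lie outside $C(R)$.

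(c) Any two nodes of $C(R)$ are joined within $C(R)$ by a path with at most $L$ nodes.

We call $C(R)$ the *core* left by $R$. The network has two *sides* $X$ and $Y$, each a copy of $V$, and three kinds of arcs:

(i) *Inner arcs.* Each side contains a copy of $H$, oriented arbitrarily, with bounds $\pm\infty$.

(ii) *Cross arcs.* The sides are joined by a simple $d$-regular bipartite graph. Its $E$ arcs have bounds $\pm N$.

(iii) *Tail arcs.* A path of $\lceil N/2\rceil$ arcs with bounds $\pm\infty$ leads from a node of $Y$, through new nodes, to the sink.

Node 1 belongs to $X$ and has a supply $M$, to be chosen later. All other supplies are zero. By (2), there are at most $2nD+\lceil N/2\rceil\le A$ arcs. We add isolated nodes to bring the number of nodes to $N$.

The *width* of an arc is $c_{ij}-b_{ij}$. It equals the sum of the two residual capacities of the arc, and moves do not change it.

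## 4. Adversary and Lower Bound

Given $K\ge0$, let

$$\kappa=\min\{K,\lfloor n/(256L)\rfloor\}. \tag{3}$$

The adversary divides the run into $\kappa+1$ phases. Between consecutive phases, it makes one perturbation, called a *switch*.

The adversary maintains a set of *used* nodes on each side, initially empty. One of the two resulting cores is the *supply core* $U$, and the other is the *sink core* $W$. We write $R_U$ and $R_W$ for the used sets on their respective sides. The adversary also maintains an entry node $u\in U$, an exit node $w\in W$, and node sets $S\supset U$ and $T\supset W$. Initially,

$$S=U=X,\qquad u=1,\qquad W=Y,$$

$w$ is the first node of the tail, and $T$ consists of $Y$ and the nodes of the tail.

Every arc is labeled *live*, *open*, or *closed*. Initially, the cross arcs are live and all other arcs are open. To *close* an arc means to label it closed and to reset each of its positive residual capacities to 1. A closed arc thus has width at most 2.

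The live arcs will always be the cross arcs that join $U$ and $W$. For a live arc $a$, let $i_a\in U$ and $j_a\in W$ be its end nodes, and define

$$\Phi=\sum_{a\ \mathrm{live}}\frac{r(i_a,j_a)}{r(i_a,j_a)+r(j_a,i_a)}. \tag{4}$$

Each term lies in $[0,1]$, and initially $\Phi=E/2$. A phase ends with the first move after which $\Phi\le E/4$. Unless it is the last phase, the adversary then acts as follows.

**Algorithm A1. Switch.**

Step 1. Prepare Paths. Let $v$ be a node of largest surplus in $U$, and let $F$ be the set of live arcs $a$ with $r(i_a,j_a)>0$. For each $a\in F$, use Proposition 3.1(c) to choose a connected set $P_a\subset U$ of at most $2L$ nodes that contains $u$, $v$, and $i_a$. Choose also a connected set $Q_a\subset W$ of at most $L$ nodes that contains $j_a$ and $w$.

Step 2. Select Two Arcs. Find $a,a'\in F$ such that

$$j_a\in C(R_W\cup Q_{a'}),\qquad i_{a'}\in C(R_U\cup P_a). \tag{5}$$

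Put $P=P_a$, $Q=Q_{a'}$, $U'=C(R_W\cup Q)$, and $W'=C(R_U\cup P)$.

Step 3. Change Bounds. Raise $r(i_a,j_a)$ and $r(i_{a'},j_{a'})$ to infinity, and label these two arcs open. Close every other live arc that does not join $U'$ and $W'$. Close every inner arc within $U$ or within $W$, unless both its ends lie in the same one of the sets $P,Q,U',W'$.

Step 4. Exchange the Sides. Mark the nodes of $P$ and $Q$ as used, and put

$$S'=(S\setminus U)\cup P\cup U',\qquad T'=(T\setminus W)\cup Q\cup W'.$$

Replace $S,T,U,W,u,w$ by $S',T',U',W',j_a,i_{a'}$, respectively.

Thus the supply obtains access to the former sink side through $a$, and the former supply side obtains access to the sink through $a'$. The flow must now cross the bipartite graph in the opposite direction.

Step 3 changes only positive residual capacities and keeps them positive, so a switch is a perturbation. By (3), the used sets, including the tentative ones in (5), have at most $2L\kappa\le n/128$ nodes. Hence Proposition 3.1 always applies.

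We first verify the structure that the switches maintain.

**Lemma 4.1.** As long as Step 2 succeeds, the following hold:

(a) The sets $S$ and $T$ are disjoint, $1\in S$, and $N\in T$. The live arcs are exactly the cross arcs joining $U$ and $W$, and they have their original bounds.

(b) Every open arc lies within $S$ or within $T$. If it has exactly one end in $U$, that end is $u$. If it has exactly one end in $W$, that end is $w$.

(c) The inner arcs within $U$ and within $W$ are open and have infinite bounds.

(d) Every node of $S\setminus U$ can reach $u$, and $w$ can reach the sink, along open arcs with infinite residual capacity, without using an arc within a core.

**Proof.** The statements hold initially and are not affected by moves. Consider a switch. By Proposition 3.1(a),

$$W'\subset U\setminus P,\qquad U'\subset W\setminus Q.$$

Therefore $S'$ and $T'$ are disjoint. Node 1 enters $P$ at the first switch and remains in $S$ thereafter. The arcs $a$ and $a'$ have an end in $P$ and in $Q$, respectively, so neither joins the new cores. This proves (a). Part (c) is immediate from Step 3.

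By (b), an arc that was open and did not lie within a core has both ends in $(S\setminus U)\cup\{u\}$ or both in $(T\setminus W)\cup\{w\}$. Since $u\in P$ and $w\in Q$, it lies within $S'\setminus U'$ or within $T'\setminus W'$. The other arcs that remain open lie within one of $P,Q,U',W'$. Of the two newly opened arcs, $a$ joins $P$ to the new entry node, and $a'$ joins the new exit node to $Q$. This proves (b).

For (d), each node of $P$, including $u$, can reach $i_a$ within $P$ and then cross to $j_a$. Likewise, $i_{a'}$ can cross to $j_{a'}$ and then reach $w$ within $Q$. The old paths to $u$ and from $w$ are untouched, and they complete the required paths. □

Next, we show that a single move makes little progress, however long its path is.

**Lemma 4.2.** A move changes $\Phi$ by at most 2.

**Proof.** Suppose that the move uses a closed arc. Its amount is then at most 2. It has at most $N$ arcs, and each live arc has width $2N$, so $\Phi$ changes by at most 1.

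Suppose that the move uses no closed arc. We may assume that it uses a live arc, so its amount is at most $2N$. By Lemma 4.1, it stays in $S\cup T$ and passes between $S$ and $T$ exactly when it traverses a live arc. These traversals alternate in direction. Their effects on (4) cancel, except for at most one, and again $\Phi$ changes by at most 1. □

**Lemma 4.3.** Step 2 always succeeds, and each phase contains at least $E/8$ moves. Throughout each phase, every node of $S$ can reach the sink in the reduced graph.

**Proof.** We show by induction that every phase starts with $\Phi\ge E/2$. This holds for the first phase. By Lemma 4.2, a phase that starts in this way contains at least $E/8$ moves, and throughout it

$$\Phi\ge E/4-2\ge E/8.$$

Thus at least $E/8$ live arcs have positive residual capacity from $U$ to $W$. Since the cores are connected, Lemma 4.1(c),(d) gives a path from every node of $S$ to the sink.

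In particular, $|F|\ge E/8$ at the end of the phase. Fix $a\in F$. At most $n/64$ nodes of its supply side lie outside $C(R_U\cup P_a)$, so at most $dn/64=E/64$ choices of $a'$ violate the second condition of (5). In the same way, for fixed $a'$, at most $E/64$ choices of $a$ violate the first condition. The number of unsuitable ordered pairs is therefore at most

$$|F|E/32\le|F|^2/4,$$

and Step 2 succeeds.

After the switch, at least $E-2dn/64=31E/32$ arcs are live. Since the sides have exchanged roles, the term $t$ of each of these arcs in (4) becomes $1-t$. The new value of $\Phi$ is thus at least

$$31E/32-E/4\ge E/2,$$

which completes the induction. □

We can now prove the main result.

**Proposition 4.1.** There are absolute constants $\gamma>0$ and $N_0$ with the following property. Let $N\ge N_0$, $N\le A\le N^2$, and $K\ge0$, and put

$$B=\gamma A\min\{K+1,N/\lambda\}.$$

There exist a network with $N$ nodes, at most $A$ arcs, and one supply node, and an adversary that makes at most $K$ perturbations and changes each arc at most once, such that:

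(a) Every method makes at least $B$ moves.

(b) Every augmenting path method makes at least $NB/2$ arc flow changes.

For randomized methods, these bounds hold in every run. If only augmenting path methods are considered, the supply and all flow bounds can be taken to be $O(N^4)$ in absolute value.

**Proof.** By (2) and (3), we have $(\kappa+1)E/8\ge B$ for a suitable $\gamma$. An arc that has been closed, or opened in Step 3, is never changed again. By Lemma 4.3, part (a) follows if $S$ contains a node with positive surplus throughout all phases, since the method then cannot terminate before the last phase ends.

Let $g(S)$ be the total surplus of $S$, and put $Z=2NA$. Each arc with exactly one end in $S$ is live or closed, and so has width at most $2N$. Hence $g(S)$ varies by at most $Z$ during a phase.

At a switch, $S'$ contains $S\setminus U$ and the node $v$ of largest surplus in $U$. All surpluses are nonnegative, so

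$$g(S')\ge g(S)/N.$$

Take $M=2Z(2N)^\kappa$. By induction, phase $k$ starts with

$$g(S)\ge2Z(2N)^{\kappa+1-k}.$$

Thus $g(S)\ge Z>0$ throughout all phases, which proves (a).

Under an augmenting path method, only node 1 and the sink ever have positive surplus. Every move therefore traverses the whole tail, which proves (b).

In this case, no surplus leaves $S$ at a switch. The total flow delivered during all phases is at most $(\kappa+1)Z\le2N^4$, so $M=3N^4$ suffices. No arc flow exceeds the total delivered flow in absolute value, so the infinite bounds can be replaced by $\pm M$. □

Combining Propositions 2.1 and 4.1, we see that the best worst-case number of moves under $K$ perturbations is

$$\Theta\big(A\min\{K+1,N\}\big)$$

if $A\ge N^{1+\epsilon}$ for a fixed $\epsilon>0$. The same holds at every density if $K\le N/\log N$. In both cases, the best worst-case number of arc flow changes for an augmenting path method is $\Theta(NA\min\{K+1,N\})$.

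## 5. Methods That Do Not Read the Capacities

Call a method *blind* if all its moves are augmentations, and if it selects each path using only the graph, the supplies, and the past and present flows and reduced graphs. It learns the value of a bound only when the flow reaches it. The shortest augmenting path method and the basic auction algorithm are blind.

Against a deterministic blind method, nearly all the work of the adversary can be built into the initial data.

**Proposition 5.1.** Let $N\ge N_0$, $N\le A\le N^2$, and $K\ge0$. For every deterministic blind method, there exist:

(a) a network with $N$ nodes, at most $A$ arcs, one supply node, and finite integer bounds $b_{ij}=-c_{ij}$;

(b) a schedule, fixed in advance, of at most $K$ increases, each of a single positive residual capacity;

under which the method makes $\Omega(A\min\{K+1,N/\lambda\})$ augmentations, each along at least $N/2$ arcs. The implied constant is absolute. The capacities may be exponentially large.

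**Proof.** Define $\kappa$ by (3), with $\lfloor K/2\rfloor$ in place of $K$. Put

$$h_k=(2A)^k2^E,\qquad M=h_{\kappa+1}.$$

We modify the construction in two ways.

(i) The cross arcs are numbered $1,\ldots,E$, and arc $l$ has bounds $\pm2^l$.

(ii) Closing a cross arc changes only its label. Closing an inner arc at the $k$th switch sets its bounds to $\pm h_k$.

We first check, by induction on the phases, that the switches are still perturbations. Lemma 4.1 is unaffected. During phase $k$, each arc with exactly one end in $S$ is live or closed, so its bounds are at most $h_{k-1}$ in absolute value. Hence

$$g_N\le Ah_{k-1}<h_k.$$

The flow is a sum of flows along simple paths from 1 to $N$, with total amount $g_N$. Thus, at all times up to the end of phase $k$,

$$|x_{ij}|\le g_N<h_k,\qquad\text{for every arc }(i,j). \tag{6}$$

It follows that the bounds imposed at the $k$th switch are slack, and that node 1 retains positive surplus throughout.

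Next we verify Lemma 4.2 for the new data. If $l_0$ is the smallest number of a live arc on an augmenting path, the amount moved is at most $2^{l_0+1}$. The change in $\Phi$ is then at most

$$\sum_{l\ge l_0}\frac{2^{l_0+1}}{2^{l+1}}\le2.$$

Lemma 4.3 now holds with the same proof. The method therefore makes at least $m=\lceil(\kappa+1)E/8\rceil$ augmentations within the $\kappa+1$ phases.

Record the first $m$ augmentations of this run, and define a second network on the same graph, with the same supply. An inner arc that was closed at the $k$th switch has bounds $\pm h_k$ from the start. All other inner arcs, and the tail arcs, have bounds $\pm M$. The cross arcs start as in (i). The schedule consists only of the two increases in each recorded switch, made after the same numbers of augmentations, with bounds of absolute value $M$ in place of infinite ones. There are at most $2\kappa\le K$ increases.

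At any time, the two networks differ only in bounds that are infinite in the first. By (6), the recorded flow stays strictly inside the corresponding finite bounds of the second.

Suppose that the two runs have agreed so far. They have the same history of flows and reduced graphs, so the blind method chooses the same path in both. The additional bounds are still slack after the recorded augmentation, so the maximal amount is also the same. By induction, the runs agree for $m$ augmentations. Each of these traverses the tail. □

The lower bound can also be stated without any numerical data. Consider a game on a directed graph with distinguished nodes 1 and $N$. In each round, a player chooses a simple path from 1 to $N$. The missing reversals of its arcs are added to the graph, and an opponent deletes one or more arcs of the path. The game ends when no such path remains. The player wants it to end early, and the opponent wants it to continue.

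**Corollary 5.1.** On a graph with $N$ nodes and at most $2A$ arcs, the player can end the game in $O(NA)$ rounds. For $N\ge N_0$ and $N\le A\le N^2$, there is such a graph on which the opponent can force $\Omega(NA/\lambda)$ rounds against every strategy.

**Proof.** The upper bound follows from the argument of Proposition 2.1(a). For the lower bound, start from the reduced graph of the network in Proposition 4.1, with $K=N$. The opponent privately performs an augmentation along each chosen path, deletes the arcs that become saturated, and carries out the switches. Node 1 is not exhausted during the phases, so at least one arc is deleted in each round. The switches leave the graph of the game unchanged. □

## 6. Conclusions

Our results have two consequences for the design of max-flow methods.

(i) When $A\ge N^{1+\epsilon}$, the $O(NA)$ augmentations and $O(N^2A)$ arc flow changes of the auction algorithm are optimal among augmenting path methods that tolerate perturbations. Richer prices, additional memory, and randomization cannot improve their order.

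(ii) An analysis that beats $O(NA)$ moves by more than a factor $O(\lambda)$ must use the fact that capacities stay fixed over time. For deterministic blind methods, it must fail once $O(N)$ slack capacities are allowed to increase.

Two questions remain open. For $A=O(N)$, our bounds on the number of moves are $\Omega(N^2/\log N)$ and $O(N^2)$, and we have not closed this gap. Also, for methods that leave surplus at intermediate nodes, we obtain only $\Omega(NA/\lambda)$ arc flow changes. This agrees with the $O(N^2A^{1/2})$ bound of Ref. 9 when $A=\Theta(N^2)$, but not on sparser graphs.

## 7. Appendix: Cores of Expander Graphs

Here we prove Proposition 3.1. The argument is a standard one for expanders with deleted nodes; compare Ref. 15.

We use the Margulis–Gabber–Galil theorem (Ref. 16, Section 8). For every perfect square $n$, there is an 8-regular multigraph on $n$ nodes whose adjacency matrix has norm at most $5\sqrt2$ on the subspace orthogonal to the constant vectors.

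Let $G$ be the $q$th power of this matrix. It is symmetric, with nonnegative integer entries and row sums $D$. Its norm on that subspace is at most $\theta D$, where

$$\theta=(5\sqrt2/8)^q\le1/8,$$

because $q\ge17$. Let $H$ join distinct nodes $i,j$ whenever $G_{ij}>0$. For node sets $I$ and $J$, put

$$e(I,J)=\sum_{i\in I,\ j\in J}G_{ij}.$$

Splitting the indicator vectors of $I$ and $J$ into constant and orthogonal parts gives the mixing inequality

$$\big|\,e(I,J)-D|I||J|/n\,\big|\le\theta D\sqrt{|I||J|}. \tag{7}$$

Define $C(R)$ as the largest set $C\subset V\setminus R$ such that

$$e(\{i\},C)\ge D/2,\qquad\forall i\in C. \tag{8}$$

It exists because (8) is preserved under unions. Part (a) of the proposition follows at once.

For part (b), we may assume that $R\ne\emptyset$. We obtain $C(R)$ from $V\setminus R$ by deleting nodes that violate (8), one at a time. Suppose that at least $|R|$ nodes are deleted, and let $I$ consist of $R$ and the first $|R|$ of them. Each deleted node has weight greater than $D/2$ to $R$ and the previously deleted nodes. By the symmetry of $G$,

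$$e(I,I)>D|R|=D|I|/2.$$

On the other hand, $|I|\le n/64$, so (7) gives

$$e(I,I)\le D|I|(1/64+1/8),$$

a contradiction. Hence $|V\setminus C(R)|\le2|R|\le n/64$.

For part (c), fix a node of $C(R)$, and let $I_t$ be the ball of radius $t$ around it in the subgraph induced by $C(R)$. By (8),

$$e(I_t,I_{t+1})\ge D|I_t|/2.$$

If $|I_{t+1}|\le n/4$, then (7) and $\theta\le1/8$ yield

$$|I_{t+1}|\ge\frac{|I_t|}{16\theta^2}\ge\theta^{-2/3}|I_t|.$$

Since $\log(1/\theta)$ is a fixed positive multiple of $\log D$, there is a radius

$$t_0=O(1+\log n/\log D)=O(\lambda)$$

at which every such ball has more than $n/4$ nodes. For any two of these balls $I$ and $J$, (7) gives $e(I,J)>0$, so they intersect or are joined by an edge of $H$. Part (c) follows with $L=2t_0+2$. □
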